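# Convergence of adaptive indicator model selection with unconstrained Gaussian pseudo-priors for posteriors with exponential-power tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive indicator model selection (IMS) is a sampler for Bayesian variable selection that learns its pseudo-priors and its proposal from its own output. Its convergence is known when the posterior has compact support and the learned parameters stay in prescribed bounded sets. We remove these assumptions for Gaussian pseudo-priors and proposals with running-average learning coefficients. The negative log posterior is assumed to have order $|\theta|^q$ for some $q>0$ and to satisfy two regularity conditions, which hold for logistic, probit and linear regression with Gaussian priors. The learning recursions run without projection, and the only safeguard acts on the scale factor and the correlation matrix of the Metropolis proposal. We prove ergodicity at a polynomial rate, a strong law with error $n^{-1/2}$ up to logarithmic factors, and almost sure convergence of the learned means and covariances. We also show that the learned covariance matrix can have an indefinite limit, which is why the proposal needs a safeguard.

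*Keywords:* Indicator model selection; Pseudo-prior; Adaptive Markov chain Monte Carlo; Stability; Convergence

## 1. Introduction

Bayesian variable selection describes the uncertainty about a regression model by a joint posterior of inclusion indicators and coefficients. When the coefficients cannot be integrated out, a Markov chain Monte Carlo (MCMC) method has to move between models of different dimensions. Indicator model selection (IMS; Dellaportas, Forster, & Ntzoufras, 2002; Kuo & Mallick, 1998) does this by drawing each excluded coefficient from a pseudo-prior. It works well when the pseudo-priors resemble the coefficient posteriors.

Araki, Ikeda, and Akaho (2015) introduced the adaptive IMS, which learns the pseudo-priors and the proposal during the run. Using the theory of Araki and Ikeda (2013), they proved ergodicity when the posterior has compact support, the learned parameters are bounded, and the learned covariance matrix is uniformly positive definite. The first assumption excludes the Gaussian priors of their experiments. The other two are not enforced by their recursions.

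The general theory of adaptive MCMC does not close this gap. Roberts and Rosenthal (2007) assume a containment condition. Chotard (2026) replaces compactness by boundedness in probability of the states and parameters, which remains to be verified. Stability can be enforced by reinitialization (Andrieu & Moulines, 2006) or by adapting only inside a compact set (Craiu et al., 2015). For the adaptive Metropolis algorithm, Saksman and Vihola (2010) and Fort, Moulines, and Priouret (2011) allow unbounded states and parameters but keep a covariance lower bound. Vihola (2011) removes that bound in one dimension, or when the proposal has a fixed component. The auxiliary variable sampler of Pompe, Holmes, and Łatuszyński (2020) also regularizes its covariances. The variable selection samplers of Griffin, Łatuszyński, and Steel (2021) work on the finite space of indicators.

The IMS has an additional difficulty: a pseudo-prior is updated only while its covariate is included. A pseudo-prior that is too narrow or misplaced makes inclusion rare, and so delays its own correction. Each covariate therefore learns on its own clock, which might fall far behind the iteration count.

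We prove that this does not happen under tail and regularity conditions on the posterior alone. We treat Gaussian pseudo-priors and proposals with the learning coefficients used in the experiments of Araki et al. (2015). The pseudo-priors need no bound on the mean, no bounds on the variance, and no defensive component. The proposal carries one safeguard, on its scale factor and correlation matrix. Besides ergodicity, we obtain a convergence rate, a strong law with a rate, and the limits of the learned means and covariances.

Sections 2 and 3 define the sampler. Section 4 states the theorem, Section 5 applies it to regression models, and Section 6 concludes. The theorem is proved in the appendices.

## 2. Indicator model selection

Let $\gamma\in\{0,1\}^p$ be the indicators and $\theta_j=\gamma_j\beta_j$ the coefficients. The prior of an included coefficient $\beta_j$ is supported on a closed interval $I_j$ of positive length, which may be $\mathbb R$. We call coordinate $j$ *active* if $\gamma_j=1$.

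The state $x=(\gamma,\theta)$ belongs to the disjoint union of the sets $S_\gamma=\prod_{j:\gamma_j=1}I_j$. Each $S_\gamma$ carries Lebesgue measure, and the empty model is a point of mass one. We write $\pi$ for the posterior and its density, $\pi(f)$ for a posterior expectation, and

$$U(x)=-\log\pi(x),\qquad |x|=\max_j|\theta_j|.$$

The pseudo-prior $\varphi_j$ is the density of $N(\mu_j,\Sigma_{jj})$ conditioned on $I_j$. The IMS samples $(\beta,\gamma)$ from

$$\pi(\gamma,\theta)\prod_{j:\gamma_j=0}\varphi_j(\beta_j).\tag{1}$$

One iteration updates the indicators by Gibbs sampling, redraws the inactive $\beta_j$, and makes a random walk Metropolis move of the active coefficients.

## 3. Adaptive indicator model selection

Put $\xi_j=\theta_j^{(k+1)}-\mu_j^{(k)}$ and $h_j=1/(a_j^{(k)}+1)$, where $a_j$ is the counter of coordinate $j$. The recursions of Araki et al. (2015) are

$$
\begin{aligned}
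\mu_j^{(k+1)}&=\mu_j^{(k)}+\gamma_j^{(k+1)}h_j\xi_j,\\
\Sigma_{ij}^{(k+1)}&=\Sigma_{ij}^{(k)}+\gamma_i^{(k+1)}\gamma_j^{(k+1)}\sqrt{h_ih_j}\,\big(\xi_i\xi_j-\Sigma_{ij}^{(k)}\big),\\
a_j^{(k+1)}&=a_j^{(k)}+\gamma_j^{(k+1)},\\
c^{(k+1)}&=c^{(k)}+s_k\big(ER^{(k+1)}-\alpha\big).
\end{aligned}\tag{2}
$$

Here $ER^{(k+1)}$ indicates acceptance of the Metropolis proposal, $\alpha\in(0,1)$, and $s_k\ge0$ is a deterministic sequence of order $O(1/k)$. In the empty model no proposal is made and $c$ is unchanged. The settings of their Table 1 correspond to $a_j^{(0)}=50$ and $s_k=1/(k+500)$.

These recursions can make $c$ negative and $\Sigma$ indefinite, so the proposal needs a definition in those cases. Fix any $\varepsilon\in(0,1)$. Let $\Sigma_\gamma$ be the active submatrix of $\Sigma$, and let $D$ be its diagonal part. We use the proposal covariance

$$V_\gamma=\max(c,\varepsilon)\,D^{1/2}\big[D^{-1/2}\Sigma_\gamma D^{-1/2}\big]_\varepsilon D^{1/2},\tag{3}$$

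where $[\,\cdot\,]_\varepsilon$ moves each eigenvalue to the nearest point of $[\varepsilon,p]$.

If $c\ge\varepsilon$ and $\Sigma_\gamma\succeq\varepsilon D$, then $V_\gamma=c\Sigma_\gamma$ is the original proposal covariance. Formula (3) changes neither the recursions nor the pseudo-priors. It imposes no absolute bound on $V_\gamma$, because $D$ is unconstrained.

> **Algorithm 1.** Adaptive IMS without parameter projection
>
> Choose $\gamma^{(0)}$, values $\beta_j^{(0)},\mu_j^{(0)}\in I_j$, a symmetric $\Sigma^{(0)}$ with positive diagonal, $c^{(0)}\in\mathbb R$, and integers $a_j^{(0)}\ge1$. For $k=0,1,\ldots$:
>
> 1. Update $\gamma_1,\ldots,\gamma_p$ in turn from their full conditionals under (1).
> 2. Draw each inactive $\beta_j$ from $\varphi_j$.
> 3. Make a Metropolis move of the active coefficients with increment $N(0,V_\gamma)$.
> 4. Apply (2).

## 4. Convergence theorem

Write $X_n=(\gamma^{(n)},\theta^{(n)})$. Ergodicity means that the law of $X_n$ converges to $\pi$ in total variation from all initial values.

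**Theorem 1.** *Suppose that there are $q>0$, $B\ge1$ and compact intervals $J_j\subseteq I_j$ of positive length such that the following conditions hold for every $\gamma$ and all $x,x'\in S_\gamma$.*

*(c1) $|x|^q/B-B\le U(x)\le B(1+|x|^q)$.*

*(c2) $U(x')\le U(x)+B\log(2+|x|)$ whenever $x'$ lies on a segment from $x$ to a point of $J_\gamma=\prod_{j:\gamma_j=1}J_j$.*

*(c3) The inequality in (c2) also holds whenever $|x'-x|\le(2+|x|)^{-B}$.*

*Then Algorithm 1 has the following properties for every $\varepsilon\in(0,1)$ and all initial values.*

*(i) It is ergodic at a polynomial rate: there are $C,\rho>0$, which may depend on the initial values, such that*
$$\|P(X_n\in\cdot)-\pi\|_{\rm TV}\le Cn^{-\rho}.$$

*(ii) For every measurable $f$ of at most polynomial growth there is $C$ such that, almost surely,*
$$\frac1n\sum_{k=1}^nf(X_k)-\pi(f)=O\big(n^{-1/2}(\log n)^C\big).$$

*(iii) Almost surely, $a_j^{(n)}/n\to\pi(\gamma_j=1)$ and*
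$$\mu_j^{(n)}\to\mu_j^*=E_\pi[\theta_j\mid\gamma_j=1],\qquad
\Sigma_{ij}^{(n)}\to\Sigma_{ij}^*=E_\pi[(\theta_i-\mu_i^*)(\theta_j-\mu_j^*)\mid\gamma_i=\gamma_j=1].$$

**Proof.** The proof is in Appendix C and uses Appendices A and B. □

The conditions require neither smoothness nor convexity, and adding a bounded function to $U$ preserves them. They hold whenever the $I_j$ are compact and $\pi$ is continuous and positive. In that case too the conclusions are new, since the learned parameters are unconstrained. The theorem of Araki et al. (2015) also permits other distribution families and other vanishing learning coefficients, which we do not treat.

The proof has three steps. First, the recursions (2) contract volume only polynomially, which bounds the joint density of the state and the parameters. Second, this bound limits the time spent in narrow slabs and in the tails, which controls the variances. Third, a mean cannot travel far without enlarging its variance, and this forces every counter to catch up.

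Several tools come from earlier work. Lemma 3 follows the forward–backward martingale idea of Lyons and Zheng (1988), and the path estimates follow Diaconis and Stroock (1991). Lemma 7 uses a weak Poincaré inequality (Andrieu, Lee, Power, & Wang, 2022; Röckner & Wang, 2001) and positivity of the Metropolis operator (Baxendale, 2005). The comparison with a frozen chain is that of Roberts and Rosenthal (2007). Saksman and Vihola (2010) used constants that deteriorate slowly with time, and Vihola (2011) exploited the tendency of a very small learned variance to grow.

## 5. Applications to regression models

**Corollary 1.** *Let $I_j=\mathbb R$, and let every model have positive prior probability. The conclusions of Theorem 1 hold in each of the following cases:*

*(a) Gaussian coefficient priors and a concave log-likelihood whose absolute value grows at most quadratically;*

*(b) Gaussian coefficient priors and a globally Lipschitz log-likelihood;*

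*(c) Laplace coefficient priors and a concave, globally Lipschitz log-likelihood that is bounded above.*

**Proof.** Condition (c1) holds with $q=2$ in (a) and (b), and with $q=1$ in (c). For (a) we use that a concave function has an affine upper bound.

In (a) and (c), $U$ is convex. On a segment from $x$ to $y\in J_\gamma$ it is at most $\max\{U(x),U(y)\}\le U(x)+C$. In (b), the derivative of $U$ along that segment, at distance $s$ from $y$, is at most $C-s/C$, so the total increase is again bounded. This gives (c2).

In all three cases $U$ has Lipschitz constant $O(1+|x|)$ on the unit ball around $x$, which gives (c3). □

### 5.1. Normal linear regression model

With Gaussian priors, case (a) covers a known noise variance. Case (b) covers a noise variance integrated against an inverse-gamma prior, and also Student errors.

This model shows why the proposal needs a safeguard. Take one observation $y=0$, two covariates both equal to $2$, unit noise variance, standard normal priors, and equal prior model probabilities. All conditional posterior means are zero. Relative to the empty model:

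- each one-covariate model has weight $1/\sqrt5$ and coefficient variance $1/5$;
- the full model has weight $1/3$, variances $5/9$ and covariance $-4/9$.

Since $1/\sqrt5>1/3$,

$$\Sigma^*_{11}=\Sigma^*_{22}<\tfrac12\left(\tfrac15+\tfrac59\right)<\tfrac49=|\Sigma_{12}^*|.$$

By Theorem 1, $\Sigma^{(n)}$ is almost surely indefinite for all large $n$, whatever $\varepsilon$ is. The original algorithm agrees with Algorithm 1 until the safeguard first acts. Hence, in this example, its unprojected parameters almost surely leave every compact set of positive scales and positive definite matrices.

### 5.2. Logistic regression model

The logistic log-likelihood is concave, nonpositive and globally Lipschitz. Corollary 1 therefore applies with Gaussian or Laplace priors to every data set, including separable data and data with more covariates than observations. In particular, it covers the posteriors of both logistic experiments of Araki et al. (2015). Case (a) also covers probit regression with Gaussian priors.

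## 6. Conclusions

Under (c1)–(c3), the adaptive IMS with the proposal (3) stabilizes its Gaussian pseudo-priors without constraints. It is ergodic, its averages converge at the Monte Carlo rate up to logarithmic factors, and it learns the intended posterior moments.

The exponent $\rho$ is not optimized, and we do not prove that $c^{(n)}$ converges. Condition (c1) requires the same power in both bounds, so Poisson regression with Gaussian priors and posteriors with polynomial tails are not covered.

## Appendix A. Formulation of the adaptive IMS with a fixed target

Throughout the appendices, $n$ is a sufficiently large time horizon and $\ell=\log n$. The letter $C$ denotes positive constants that may change from place to place. They may depend on the posterior, the settings and the initial values, but not on $n$ or the iteration. We write $\Phi=(\mu,\Sigma,c)$, $\Phi_k$ for its value at time $k$, and $\sigma_j=\Sigma_{jj}^{1/2}$.

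Let $Y_k$ be the state after the indicator sweep of iteration $k$, so that the Metropolis step takes $Y_k$ to $X_{k+1}$. Since $Y_0$ has at most $2^p$ possible values, we may condition on it. Its active coordinates equal those of $\beta^{(0)}$.

If $j$ is inactive in $x$, let $x^{j,b}$ be the state obtained by including it with value $b$, and put $r(b)=\pi(x^{j,b})/\pi(x)$. Define a kernel $G_j$ that moves

$$
x\to x^{j,b}\ \text{ with density }\frac{\varphi_j(b)r(b)}{\varphi_j(b)+r(b)},\qquad
x^{j,b}\to x\ \text{ with probability }\frac{\varphi_j(b)}{\varphi_j(b)+r(b)},\tag{A.1}
$$

and otherwise stays put. An inactive $\beta_j$ is a fresh draw from a pseudo-prior that (2) leaves unchanged, and it plays no role until $\gamma_j$ is updated. Thus, for $k\ge1$, the sweep from $X_k$ to $Y_k$ has kernel $G_1\cdots G_p$.

Let $Q$ be the density of $N(0,V_\gamma)$. For $y,y'$ in the same model put

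$$\kappa_\Phi(y,y')=Q(y'-y)\min\{\pi(y),\pi(y')\},\qquad A_\Phi(y)=\frac1{\pi(y)}\int\kappa_\Phi(y,y')\,dy'.$$

The Metropolis kernel $M$ moves with density $\kappa_\Phi(y,y')/\pi(y)$ and has acceptance probability $A_\Phi(y)$. Each factor of $P_\Phi=G_1\cdots G_pM$ is $\pi$-reversible.

Put $\delta_0=\min(1,\min_j|J_j|/2)$, where $|J_j|$ is the length of $J_j$. The *inward* direction in $I_j$ points toward the midpoint of $J_j$, and is taken positive at the midpoint. An inward step of length at most $\delta_0$ stays in $I_j$. Hence, when $\mu_j\in I_j$,

$$N(b\mid\mu_j,\sigma_j^2)\le\varphi_j(b)\le C(1+\sigma_j)N(b\mid\mu_j,\sigma_j^2),\qquad b\in I_j.\tag{A.2}$$

Up to time $n$ we have $|c|=O(\ell)$. For such $c$, (3) gives $\varepsilon^2D\preceq V_\gamma\preceq C\ell D$. With products over active coordinates, it follows that

$$Q(z)\ge\ell^{-C}\prod_i\sigma_i^{-1}\qquad\text{if }|z_i|\le\sigma_i\text{ for all }i.\tag{A.3}$$

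At each active step, $a_j\mu_j$ increases by $\theta_j$ and $a_j\Sigma_{jj}$ increases by $\xi_j^2$. Thus $\mu_j\in I_j$ always, and $\Sigma_{jj}\ge1/(Cn)$ up to time $n$. If the states so far are bounded by a large $T$, then $|\mu_j|\le T$ and $|\Sigma_{ij}|\le4T^2$. The Cauchy–Schwarz inequality and $\sum_{a\ge a'}(a+1)^{-2}\le1/a'$ give

$$\frac{(\mu_j^{(k)}-\mu_j^{(k')})^2}{\Sigma_{jj}^{(k)}}\le\frac{a_j^{(k)}}{a_j^{(k')}},\qquad k'\le k.\tag{A.4}$$

**Lemma 1.** *For $T\ge2$ let $\mathcal P(T)$ be the set of $\Phi$ with $\mu_j\in I_j$, $|\mu_j|\le T$, $|\Sigma_{ij}|\le T$ and $\Sigma_{jj}\ge1/T$. Let $\Phi,\Phi'\in\mathcal P(T)$.*

*From a state with $|x|\le T$, the laws of the next pair $(Y,X)$ under $\Phi$ and $\Phi'$ differ in total variation by at most $T^C|\Phi-\Phi'|$. The same bound holds for $M$ alone, from any state. If only $c$ differs, then $|A_\Phi-A_{\Phi'}|\le C|c-c'|$.*

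**Proof.** The set $\mathcal P(T)$ is convex. By (A.2), the gradient of $\log\varphi_j(b)$ in the parameters is at most $T^C(1+b^2)$ on it, and $\|\varphi_j-\varphi_j'\|_1\le T^C|\Phi-\Phi'|$. The inclusion density in (A.1) is 1-Lipschitz in $\varphi_j(b)$. The removal probability is Lipschitz in $\log\varphi_j(\theta_j)$, and $\theta_j$ is a coordinate of $x$. This handles the sweep.

The map $[\,\cdot\,]_\varepsilon$ is a Frobenius projection onto a convex set, so it is nonexpansive. Therefore $V_\gamma/\max(c,\varepsilon)$ is $T^C$-Lipschitz in $\Sigma$, and its eigenvalues are at least $\varepsilon/T$. Also, $\log\max(c,\varepsilon)$ is Lipschitz in $c$. Now change $\Sigma$ and $c$ in turn, and use
$$\|N(0,V)-N(0,V')\|_{\rm TV}\le C\|V^{-1/2}V'V^{-1/2}-I\|.\qquad\square$$

## Appendix B. Stability

### B.1. A perturbed run

The *perturbed run* has the same $Y_0$ and initial counters as the true run. Its initial parameter is uniform on a cube of side $n^{-L}$ that contains the true initial parameter and on which $\mu_j\in I_j$. Here $\Sigma$ is represented by its entries with $i\le j$.

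A run is *alive at time $k$* if $|X_i|\le n$ for $1\le i\le k$. If it is alive at $k\le n$, then $\Phi_k$ belongs to

$$\mathcal O=\{\Phi\in\mathcal P(4n^2):\ \Sigma_{jj}\ge1/(C_0n),\ |c|\le C_0\ell\}$$

for a fixed $C_0$. This set has volume at most $n^C$.

While the two runs are alive and have the same states, (2) shows that their parameters differ by at most $Cn^{1-L}$. Couple each iteration maximally. By Lemma 1 we can fix $L$ so large that this difference is at most $1/n$ and

$$P(\text{the states differ by time }n,\ \text{and the perturbed run is alive at }n)\le n^{-4}.\tag{B.1}$$

Sections B.2 and B.3 concern the perturbed run.

### B.2. A density bound and a balance inequality

An active coordinate is *pinned* if it equals $\beta_j^{(0)}$. A state without pinned coordinates is *regular*. On $S_\gamma$ define

$$\nu(dx)=\pi(x)\prod_{j:\gamma_j=1}\big(d\theta_j+n^{-2}\delta_{\beta_j^{(0)}}(d\theta_j)\big).$$

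This measure equals $\pi$ on regular states, has total mass at most $C$, and gives $Y_0$ mass at least $n^{-2p}/C$.

A *flow with bound $\Lambda\ge1$* assigns to each $(\mu,\Sigma)$, measurably, a set $\mathcal V$ of nonempty models and an antisymmetric function $F(y,y')$. We require $F$ to vanish unless $y,y'$ lie in the same model of $\mathcal V$, and we require $|F|\le\Lambda\kappa_\Phi$ for all $|c|\le2C_0\ell$. Define:

- $v(y)=1$ if the model of $y$ is in $\mathcal V$, and $v(y)=0$ otherwise;
- $d(y)=\pi(y)^{-1}\int F(y,y')\,dy'$ for regular $y$, and $d(y)=0$ otherwise;
- $u(y,y')=F(y,y')/\kappa_\Phi(y,y')$ for distinct regular $y,y'$ in one model, and $u=0$ otherwise.

In iteration $k$ these functions are evaluated at $\Phi_k$. Put $t=1/(16\Lambda^2)$ and

$$w_k=\exp\{t\,u(Y_k,X_{k+1})+t\,d(X_{k+1})-t^2\Lambda^2v(Y_k)\}.$$

**Lemma 2.** *There is $K\ge1$, independent of $n$ and of the flow, such that*
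$$E\Big[g(X_k,\Phi_k)\prod_{i\in\mathcal T}w_i;\ \text{alive at }k\Big]\le n^K\sup_{\Phi\in\mathcal O}\int g(x,\Phi)\,\nu(dx)$$
*for all $1\le k\le n$, all $\mathcal T\subseteq\{0,\ldots,k-1\}$ and all measurable $g\ge0$. The same holds with $Y_k$ in place of $X_k$, including $k=0$.*

**Proof.** Consider the weighted law of $(Y_k,\Phi_k,a^{(k)})$, restricted to runs alive at $k$. We show inductively that it has density at most $\chi_k\prod_ja_j^{p+1}$ with respect to the product of $\nu$, Lebesgue measure and counting measure. We may take $\chi_0=n^C$.

*Learning step.* Fix the new state $y'$, the counters and the acceptance indicator. The update $\Phi\mapsto\Phi^+$ is then a triangular bijection. With products over active coordinates, its Jacobian is

$$\prod_j(1-h_j)\prod_{i\le j}\big(1-\sqrt{h_ih_j}\big)\ \ge\ \prod_j\Big(\frac{a_j}{a_j+1}\Big)^{p+1}.$$

Here we used $1-\sqrt{h_ih_j}\ge\sqrt{(1-h_i)(1-h_j)}$. The increase of $\prod_ja_j^{p+1}$ therefore absorbs the inverse Jacobian. The old counters are determined by $y'$ and the new counters.

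*Metropolis step.* A given $\Phi^+$ has one preimage $\Phi^1$ under acceptance and one preimage $\Phi^0$ under rejection. They have the same $(\mu,\Sigma)$, and their scales differ by $s_k$. We may assume that one of them is in $\mathcal O$.

A nonregular $y'$ receives mass only by rejection, with weight at most one. The empty model keeps its mass. For any other $y'$, accepted moves from regular states contribute the following density relative to $\nu$:

$$\frac1{\pi(y')}\int\kappa_{\Phi^1}(y,y')e^{tu(y,y')}dy\le A_{\Phi^1}(y')-t\,d(y')+t^2\Lambda^2v(y').$$

This follows from antisymmetry and $e^z\le1+z+z^2$ for $|z|\le1$.

Accepted moves from states with a given set of $i\ge1$ pinned coordinates contribute at most $n^{-2i}(Cn)^{i/2}$, because the corresponding marginal of $Q$ is at most $(Cn)^{i/2}$. After adding the rejected moves, the density bound is multiplied by at most

$$e^{td-t^2\Lambda^2v}\big\{A_{\Phi^1}-td+t^2\Lambda^2v+Cn^{-3/2}+1-A_{\Phi^0}\big\}\le e^{C/(k+1)}.$$

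The last inequality uses Lemma 1 and $1+z\le e^z$. An unweighted step is the case $\mathcal V=\emptyset$. The same calculation with a single parameter shows that $\nu M\le2\nu$.

*Sweep.* Write $\nu=\sum_Z\nu_Z$, where $Z$ is the set of pinned coordinates. If $j\notin Z$, detailed balance in (A.1) gives $\nu_ZG_j=\nu_Z$. If $j\in Z$, then
$$\nu_ZG_j\le\nu_Z+n^{-2}\varphi_j(\beta_j^{(0)})\,\nu_{Z\setminus\{j\}}.$$
Since $\varphi_j\le C\sqrt n$, we obtain $\nu G_j\le(1+Cn^{-3/2})\nu$.

Thus we may take $\chi_{k+1}=e^{C/(k+1)}\chi_k$, which gives $\chi_n\le n^C$. The same density bound holds before each sweep. Integration over $\mathcal O$ and summation over the counters cost another power of $n$. □

Define $R$ by $R^q=2B(2K+11)\ell$. By (c1),

$$\pi(|x|>R)\le\nu(|x|>R)\le Ce^{-R^q/(2B)}\le n^{-2K-10}.\tag{B.2}$$

Apply Lemma 2 at $Y_k$ with $\mathcal T=\emptyset$ and $g(y,\Phi)=M(y,\{|x|>R\})$. Summing over the time of the first exit gives

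$$P\Big(\max_{1\le k\le n}|X_k|>R\Big)\le n^{-5}.\tag{B.3}$$

**Lemma 3.** *Consider a flow with $\Lambda\le\ell^C$. With probability at least $1-Cn^{-4}$, every interval $\mathcal T\subseteq\{0,\ldots,n-1\}$ satisfies*
$$\sum_{k\in\mathcal T}\{d(Y_k)+d(X_{k+1})\}\le\frac18\sum_{k\in\mathcal T}v(Y_k)+\ell^C.$$

**Proof.** Given the past and $Y_k$, the mean of $e^{-tu(Y_k,X_{k+1})}$ is at most $1-td(Y_k)+t^2\Lambda^2v(Y_k)$. Hence the factors
$$\tilde w_k=\exp\{-t\,u(Y_k,X_{k+1})+t\,d(Y_k)-t^2\Lambda^2v(Y_k)\}$$
satisfy $E\prod_{\mathcal T}\tilde w_k\le1$. Lemma 2 with $g=1$ bounds the mean of $\prod_{\mathcal T}w_k$ on runs alive at $n$ by $Cn^K$.

Use Markov's inequality, a union bound over intervals, and (B.3). With the stated probability, both products are at most $n^{K+6}$ for all $\mathcal T$. Multiplying them cancels $u$. Take logarithms, divide by $t$, and use $2t\Lambda^2=1/8$. □

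### B.3. The variances

We construct flows from straight paths. In a model with $|\gamma|$ active coordinates, distribute starting points $x$ with density $\psi\pi$, where $0\le\psi\le\ell^C$ and $\psi=0$ for $|x|>R$. Draw a displacement $z$ with density $\zeta(x,z)$, and traverse it in $N\le\ell^C$ equal steps. The total density of steps from $y$ to $y'$ is

$$e(y,y')=N^{|\gamma|}\sum_{i=0}^{N-1}(\psi\pi)(x_i)\,\zeta\big(x_i,N(y'-y)\big),\qquad x_i=y-i(y'-y).$$

Suppose that $|z_i|/N\le\sigma_i$, that $\zeta\le\ell^C\prod_i\sigma_i^{-1}$, and that every point $y$ of a path from $x$ satisfies $\pi(x)\le(2+R)^B\pi(y)$. Then (A.3) gives

$$e(y,y')\le\ell^C\kappa_\Phi(y,y').\tag{B.4}$$

So $F(y,y')=e(y,y')-e(y',y)$ is a flow with bound $\ell^C$. The intermediate points of the paths cancel, and at regular states

$$d=\psi-\frac{\text{density of the end points}}{\pi}.\tag{B.5}$$

**Lemma 4.** *With probability at least $1-Cn^{-4}$, the following hold up to time $n$: $|X_k|\le R$; all states after time $\ell^C$ are regular; and $\ell^{-C}\le\sigma_j\le2R$ for all $j$.*

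**Proof.** The upper bounds follow from (B.3). Put $\delta=\min\{\delta_0,(2+R)^{-B}\}$.

*Regularity.* Suppose that $|y|\le R$ and all $\sigma_i\le2R$. Consider the inward proposals with $|z_i|\le\min(\sigma_i,\delta)$. By (A.3) and (c3) they show that $A_\Phi(y)\ge\ell^{-C}$ in every nonempty model. The probability that the first $i$ iterations are all rejections with $|X_k|\le R$ is thus at most $(1-\ell^{-C})^i$. After one acceptance, or one visit to the empty model, all states are almost surely regular. This proves the second assertion.

*A flow out of a slab.* Fix $j$ and put $H=2^{p+5}(2+R)^B$. Let $\mathcal V$ consist of the models containing $j$ if $\sigma_j\le\delta/H$ and all $\sigma_i\le2R$. Otherwise let $\mathcal V$ be empty. Take

$$\psi(x)=\mathbf 1\{|x|\le R,\ |\theta_j-\mu_j|\le2\sigma_j\},\qquad N=\lceil H\rceil.$$

Let the active components of $z$ be independent, inward and uniform. Their maximal lengths are $H\sigma_j$ for coordinate $j$ and $\min(\sigma_i,\delta)$ for $i\ne j$. The requirements for (B.4) hold by (c3).

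To bound the density of the end points, integrate over starting points. Coordinate $j$ contributes at most $4/H$, and each other coordinate at most $2$. The density is therefore at most $(2+R)^B2^{p-1}(4/H)\pi=\pi/16$. Hence $d\ge\psi-1/16$ at regular states of models in $\mathcal V$.

Apply Lemma 3, noting that at most $\ell^C$ states are nonregular. If an interval contains $a$ iterations with $v=1$, then at most $a/4+\ell^C$ of them have $|\xi_j|\le2\sigma_j$. Choose an integer $a_*$ with $a_j^{(0)}\le a_*\le\ell^C$ such that this bound is at most $a/2$ for $a\ge a_*$.

*The lower bound.* Consider a block in which $a_j$ rises from $a=2^ia_*$ to $2a$. Let $W$ be the value of $a_j\sigma_j^2$ at its start. Since this product never decreases, $\sigma_j^2\ge W/(2a)$ throughout the block.

- If $\sigma_j>\delta/H$ at some active step, then $\sigma_j^2\ge\delta^2/(2H^2)$ at the end of the block.
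- Otherwise, at least $a/2$ active steps have $\xi_j^2>4\sigma_j^2\ge2W/a$. Then $a_j\sigma_j^2$ at least doubles, so $\sigma_j$ ends no lower than it started.

Before the first block, $\sigma_j^2\ge1/(Ca_*)$. By induction, at all times up to $n$,
$$\sigma_j^2\ge\tfrac12\min\Big\{\frac1{Ca_*},\frac{\delta^2}{2H^2}\Big\}\ge\ell^{-C}.\qquad\square$$

A second flow controls the tails. Fix a nonempty model $\gamma$. Let $\mathcal V=\{\gamma\}$ when all $\sigma_i$ satisfy the bounds of Lemma 4, and let $\mathcal V$ be empty otherwise. Take

$$\psi(x)=(1+|x|^2)\mathbf 1\{|x|\le R\},\qquad x+z\text{ uniform on }J_\gamma.\tag{B.6}$$

Choose $N\le\ell^C$ large enough that the steps are bounded by the $\sigma_i$. Then (B.4) holds by (c2). By (c1), $\pi(\psi)\le C$ and $\pi\ge1/C$ on $J_\gamma$. Hence (B.5) gives $d\ge\psi-C\mathbf 1_{J_\gamma}$ at regular states of this model.

Let $\mathcal T_\gamma$ be the iterations of an interval $\mathcal T$ that end in model $\gamma$. By Lemmas 3 and 4, with probability at least $1-Cn^{-4}$, all $\gamma$ and $\mathcal T$ satisfy

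$$\sum_{k\in\mathcal T_\gamma}\big(\tfrac78+|X_{k+1}|^2\big)\le C\,\#\{k\in\mathcal T_\gamma:\ Y_k\in J_\gamma\text{ or }X_{k+1}\in J_\gamma\}+\ell^C.\tag{B.7}$$

For the empty model, where $J_\gamma$ is the single state, this is trivial.

### B.4. The means and the counters

We return to the true run. Define

$$\omega_j(\Phi)=\int_{I_j}\min\{\varphi_j(b),e^{-B|b|^q}\}\,db\le1.$$

**Lemma 5.** *There are a constant $C_1$ and events $\mathcal E_n$ with $P(\mathcal E_n^c)\le Cn^{-4}$ on which the conclusions of Lemma 4 hold for the true run, and*

$$|\mu_j^{(k)}|\le C_1+\ell^{C_1}/a_j^{(k)},\qquad k\le n,\tag{B.8}$$

$$a_j^{(k_1)}\ge\frac{k_1-k_0}{C}\min_{k_0\le k\le k_1}\omega_j(\Phi_k)-\ell^C,\qquad k_0<k_1\le n.\tag{B.9}$$

**Proof.** The coupling (B.1) transfers Lemma 4 and (B.7) to the true run. Summing (B.7) over the models containing $j$ gives $\sum_{i=1}^k|\theta_j^{(i)}|\le Ca_j^{(k)}+\ell^C$. This proves (B.8).

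If adapted indicators $\iota_k$ have conditional means $p_k$, then $\exp(\frac12\sum p_k-\sum\iota_k)$ is a supermartingale. So, with probability at least $1-n^{-4}$, every interval satisfies

$$\sum\iota_k\ge\tfrac12\sum p_k-6\ell.\tag{B.10}$$

By (c1), we can choose a fixed set $\mathcal B=\{|x|\le C\}$ that contains all states with $U\le1+\max_\gamma\sup_{J_\gamma}U$. A Metropolis step raises $U$ by more than one with probability at most $e^{-1}$. Hence $Y_k\in J_\gamma$ leads to $X_{k+1}\in\mathcal B$ with conditional probability at least $1/2$. Summing (B.7) over $\gamma$ and using (B.10), we obtain

$$\#\{k_0<k<k_1:\ X_k\in\mathcal B\}\ge(k_1-k_0)/C-\ell^C.\tag{B.11}$$

At states in $\mathcal B$, (c1) gives $\int r\le C$ and $r(b)\ge e^{-B|b|^q}/C$. By the Cauchy–Schwarz inequality, an inactive coordinate $i$ then remains inactive with probability
$$\int\frac{\varphi_i^2}{\varphi_i+r}\ge\frac1{1+\int r}\ge\frac1C.$$
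Removals do not leave $\mathcal B$. So a sweep started in $\mathcal B$ is still in $\mathcal B$ on reaching coordinate $j$ with probability at least $1/C$. If $j$ is inactive, it is then included with probability at least $\frac12\int\min(\varphi_j,r)\ge\omega_j/C$.

Coordinate $j$ is already active at no more than $a_j^{(k_1)}$ of the times counted in (B.11). Let $\omega$ be the minimum in (B.9). A second use of (B.10) gives
$$a_j^{(k_1)}\ge\frac\omega C\Big(\frac{k_1-k_0}{C}-\ell^C-a_j^{(k_1)}\Big)-6\ell.$$
Rearranging and using $\omega\le1$ proves (B.9). □

The bound (B.8) is useful only after the counter exceeds a power of $\ell$. The next lemma shows that it does.

**Lemma 6.** *There are $\rho>0$ and events $\mathcal S_n\subseteq\mathcal E_n$ such that $P(\mathcal S_n^c)\le Cn^{-\rho}$, and almost surely $\mathcal S_n$ occurs for all large $n$. On $\mathcal S_n$,*
$$|\mu_j^{(k)}|\le C,\qquad a_j^{(k)}\ge n\ell^{-C}\qquad(n/2\le k\le n,\ 1\le j\le p).$$

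**Proof.** Let $b_0\in I_j$, and integrate over the inward interval of length $\min(\sigma_j,\delta_0)$ starting at $b_0$. By (A.2), on $\mathcal E_n$ and for $k\le n$,

$$\omega_j(\Phi_k)\ge\ell^{-C}\min\Big\{\exp\Big(-\frac{(b_0-\mu_j^{(k)})^2}{\Sigma_{jj}^{(k)}}\Big),\ \exp\big(-B(1+|b_0|)^q\big)\Big\}.\tag{B.12}$$

Put $n'=\lceil n^\eta\rceil$ and take $b_0=\mu_j^{(n')}$. On $\mathcal E_{n'}$ we have $|b_0|^q\le2B(2K+11)\log n'$. Fix $\eta\in(0,1)$ so small that this implies $B(1+|b_0|)^q\le\ell/4$ for large $n$.

Suppose that $a_j^{(n)}\le(\ell/4)a_j^{(n')}$. Then (A.4) and (B.12) give $\omega_j(\Phi_k)\ge\ell^{-C}n^{-1/4}$ for $n'\le k\le n$, and (B.9) gives $a_j^{(n)}\ge\sqrt n$. Thus, on $\mathcal E_n\cap\mathcal E_{n'}$,

$$a_j^{(n)}\ge\min\Big\{\sqrt n,\ \frac{\log n}4\,a_j^{(n')}\Big\}.\tag{B.13}$$

Fix an integer $i_*>C_1$. Put $n_0=\lceil n/4\rceil$, $n_{i+1}=\lceil n_i^\eta\rceil$, and
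$$\mathcal S_n=\mathcal E_n\cap\mathcal E_{n_0}\cap\cdots\cap\mathcal E_{n_{i_*}}.$$
The probability bound holds with $\rho=4\eta^{i_*}$. By the Borel–Cantelli lemma, almost surely $\mathcal E_n$ occurs for all large $n$, and hence so does $\mathcal S_n$.

On $\mathcal S_n$, apply (B.13) at $n_0,\ldots,n_{i_*-1}$. Since $\log n_i\ge\ell/C$, we obtain $a_j^{(n_0)}\ge\ell^{i_*}/C\ge\ell^{C_1}$. By (B.8), $|\mu_j^{(k)}|\le C_1+1$ for $n_0\le k\le n$.

Now (B.12) with $b_0=\mu_j^{(k)}$ gives $\omega_j(\Phi_k)\ge\ell^{-C}$ on this range. Finally, apply (B.9) between $n_0$ and $\lfloor n/2\rfloor$. □

## Appendix C. Proof of Theorem 1

For a large constant $C_2$ let

$$\mathcal K=\{\Phi\in\mathcal O:\ |\mu_j|\le C_2,\ \sigma_j\ge\ell^{-C_2},\ |\Sigma_{ij}|\le\ell^{C_2}\}.$$

For the perturbed run, let $\mathcal A_k$ be the event that $|X_i|\le R$ for $i\le k$, $X_k$ is regular, $\Phi_k\in\mathcal K$, and all $a_j^{(k)}\ge n\ell^{-C_2}$. Choose $C_2$ so that $\mathcal S_n$, together with agreement of the two runs, implies $\mathcal A_k$ for all $n/2\le k\le n$.

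**Lemma 7.** *There is an integer $m\le\ell^C$ such that, for all $\Phi\in\mathcal K$ and all measurable $f$ with $|f|\le1$,*
$$\int|P_\Phi^mf-\pi(f)|\,d\pi\le3n^{-K-5}.$$

**Proof.** We work in $L^2(\pi)$. Write $\mathcal D_T(f)=\langle f,(I-T)f\rangle$ and $\mathcal D=\mathcal D_M+\sum_j\mathcal D_{G_j}$.

Let $\bar f_\gamma$ be the uniform average of $f$ on $J_\gamma$. The paths (B.6), with a suitable $N\le\ell^C$, satisfy (B.4) throughout $\mathcal K$. The Cauchy–Schwarz inequality along them gives

$$\int_{S_\gamma\cap\{|x|\le R\}}(f-\bar f_\gamma)^2d\pi\le N\iint e(y,y')\big(f(y)-f(y')\big)^2dy\,dy'\le\ell^C\mathcal D_M(f).\tag{C.1}$$

Let $\gamma'$ be obtained from $\gamma$ by including $j$. Take $x$ uniform on $J_\gamma$, and $b$ uniform on the inward interval of length $\min(\sigma_j,\delta_0)$ starting at $\mu_j$. Write
$$\bar f_\gamma-\bar f_{\gamma'}=\{\bar f_\gamma-f(x)\}+\{f(x)-f(x^{j,b})\}+\{f(x^{j,b})-\bar f_{\gamma'}\}.$$
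These states lie in a fixed bounded set, where $\pi\ge1/C$, and the density of $(x,b)$ is at most $\ell^C$. By (C.1), the first and third terms have mean square at most $\ell^C\mathcal D_M(f)$.

For the middle term, the weight of the pair $(x,x^{j,b})$ in $\mathcal D_{G_j}$ is at least $\frac12\min\{\pi(x)\varphi_j(b),\pi(x^{j,b})\}\ge\ell^{-C}$. Its mean square is therefore at most $\ell^C\mathcal D_{G_j}(f)$. Joining each model to the empty one and using (B.2), we obtain

$$\operatorname{Var}_\pi f\le\ell^C\mathcal D(f)+4n^{-2K-10}.\tag{C.2}$$

Each factor of $P_\Phi$ is a positive self-adjoint contraction. For $G_j$, positivity follows from
$$\langle f,G_jf\rangle=\iint\frac{\{\pi(x)\varphi_j(b)f(x)+\pi(x^{j,b})f(x^{j,b})\}^2}{\pi(x)\varphi_j(b)+\pi(x^{j,b})}\,db\,dx,$$
where $x$ ranges over states with $j$ inactive. For $M$, it follows from positive definiteness of the Gaussian kernel and the identity
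$$\min\{\pi(y),\pi(y')\}=\int_0^\infty\mathbf 1\{\pi(y)>s\}\mathbf 1\{\pi(y')>s\}\,ds.$$

Let $T_1,\ldots,T_{p+1}$ be these factors in the order in which they act on $f$. Put $f_0=f$ and $f_i=T_if_{i-1}$. Since $0\le T_i\le I$,
$$\|f_i-f_{i-1}\|^2\le\mathcal D_{T_i}(f_{i-1})\le\|f_{i-1}\|^2-\|f_i\|^2,$$
$$\mathcal D_{T_i}(f)\le2\mathcal D_{T_i}(f_{i-1})+2\|f-f_{i-1}\|^2.$$
Consequently $\mathcal D(f)\le C(\operatorname{Var}_\pi f-\operatorname{Var}_\pi P_\Phi f)$. Combine this with (C.2) and iterate:
$$\operatorname{Var}_\pi P_\Phi^mf\le(1-\ell^{-C})^m+4n^{-2K-10}.$$
It suffices to take $m=\lceil\ell^{C+2}\rceil$. □

Let $\mathcal F_k$ be the history of the perturbed run up to $(X_k,\Phi_k)$. Let $n/2\le k\le n-m$ and $|f|\le1$. On $\mathcal A_k$, the parameters change by at most $\ell^C/n$ during the next $m$ iterations, as long as the states remain bounded by $R$.

Using Lemma 1 with $T=\ell^C$, couple these iterations with the chain frozen at $\Phi_k$. This gives

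$$\mathbf 1_{\mathcal A_k}\big|E[f(X_{k+m})\mid\mathcal F_k]-\pi(f)\big|\le\ell^C/n+Z_k,\tag{C.3}$$

where
$$Z_k=\mathbf 1_{\mathcal A_k}\big|P_{\Phi_k}^mf(X_k)-\pi(f)\big|+2P\Big(\max_{i\le n}|X_i|>R\ \Big|\ \mathcal F_k\Big).$$
Since $\nu=\pi$ on regular states, Lemmas 2 and 7 and (B.3) give $EZ_k\le5n^{-5}$.

**Proof of (i).** Take expectations in (C.3) with $k=n-m$. By Lemma 6, (B.1) and (B.3), the true run satisfies
$$|Ef(X_n)-\pi(f)|\le Cn^{-\rho}+\ell^C/n,$$
uniformly over $|f|\le1$. Replace $\rho$ by $\min(\rho,1/2)$.

**Proof of (ii).** First let $|f|\le1$. For the perturbed run, consider the variables
$$\mathbf 1_{\mathcal A_k}\{f(X_{k+m})-E[f(X_{k+m})\mid\mathcal F_k]\},\qquad n/2\le k\le n-m.$$
Along each residue class modulo $m$, they are martingale differences bounded by $2$. By Azuma's inequality, each of the $m$ sums exceeds $\ell\sqrt n$ in absolute value with probability at most $2e^{-\ell^2/8}$. Also, $P(\sum_kZ_k>1)\le5n^{-4}$.

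Now use (C.3) and the coupling. Outside an event of probability $Cn^{-4}$, the true run satisfies on $\mathcal S_n$

$$\Big|\sum_{n/2<k\le n}\{f(X_k)-\pi(f)\}\Big|\le\ell^C\sqrt n.\tag{C.4}$$

The constants do not depend on $f$. For $f$ of polynomial growth, apply this bound to $f\mathbf 1\{|x|\le R\}$ divided by a suitable power of $\ell$. On $\mathcal S_n$ the truncation changes no sampled value, and by (c1) it changes $\pi(f)$ by $O(1/n)$. So (C.4) holds for such $f$ too.

By the Borel–Cantelli lemma and Lemma 6, almost surely (C.4) holds for all large $n$. Summing it over the horizons $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\ldots$ proves (ii).

**Proof of (iii).** Put $\pi_j=\pi(\gamma_j=1)>0$. Applying (ii) to $\gamma_j$ and $\theta_j$ gives, almost surely,
$$a_j^{(k)}/k=\pi_j+O(k^{-1/3}),\qquad\mu_j^{(k)}=\mu_j^*+O(k^{-1/3}).$$

Fix $i,j$, possibly equal, and put $\Delta_k=\Sigma_{ij}^{(k)}-\Sigma_{ij}^*$. By (2),
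$$\Delta_{k+1}=(1-\lambda_k)\Delta_k+\lambda_k(\xi_i\xi_j-\Sigma_{ij}^*),\qquad
\lambda_k=\frac{\gamma_i^{(k+1)}\gamma_j^{(k+1)}}{k\sqrt{\pi_i\pi_j}}\big(1+O(k^{-1/3})\big).$$

The function $g=\gamma_i\gamma_j\{(\theta_i-\mu_i^*)(\theta_j-\mu_j^*)-\Sigma_{ij}^*\}$ has $\pi(g)=0$. Almost surely $|X_k|$ grows at most like a power of $\log k$, so
$$\lambda_k(\xi_i\xi_j-\Sigma_{ij}^*)=\frac{g(X_{k+1})}{k\sqrt{\pi_i\pi_j}}+O(k^{-5/4}).$$
By (ii) and summation by parts, the series of these terms converges. Applying (ii) to $\gamma_i\gamma_j$ shows in the same way that $\sum_k\lambda_k=\infty$.

Let $\tau_k\to0$ be the tail of the convergent series from index $k$. Then
$$\Delta_{k+1}+\tau_{k+1}=(1-\lambda_k)(\Delta_k+\tau_k)+\lambda_k\tau_k.$$
Since $0\le\lambda_k\le1/2$ and $\sum_k\lambda_k=\infty$, this implies $\Delta_k\to0$. □

## References

Andrieu, C., Lee, A., Power, S., & Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics*, *50*, 3592–3618.

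Andrieu, C., & Moulines, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability*, *16*, 1462–1505.

Araki, T., & Ikeda, K. (2013). Adaptive Markov chain Monte Carlo for auxiliary variable method and its application to parallel tempering. *Neural Networks*, *43*, 33–40.

Araki, T., Ikeda, K., & Akaho, S. (2015). An efficient sampling algorithm with adaptations for Bayesian variable selection. *Neural Networks*, *61*, 22–31.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability*, *15*, 700–738.

Chotard, A. (2026). Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568.

Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O., & Rosenthal, J. S. (2015). Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Annals of Applied Probability*, *25*, 3592–3623.

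Dellaportas, P., Forster, J. J., & Ntzoufras, I. (2002). On Bayesian model and variable selection using MCMC. *Statistics and Computing*, *12*, 27–36.

Diaconis, P., & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, *1*, 36–61.

Fort, G., Moulines, É., & Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Annals of Statistics*, *39*, 3262–3289.

Griffin, J. E., Łatuszyński, K. G., & Steel, M. F. J. (2021). In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large p. *Biometrika*, *108*, 53–69.

Kuo, L., & Mallick, B. (1998). Variable selection for regression models. *Sankhyā Series B*, *60*, 65–81.

Lyons, T. J., & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, *157–158*, 249–271.

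Pompe, E., Holmes, C., & Łatuszyński, K. (2020). A framework for adaptive MCMC targeting multimodal distributions. *Annals of Statistics*, *48*, 2930–2952.

Roberts, G. O., & Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, *44*, 458–475.

Röckner, M., & Wang, F.-Y. (2001). Weak Poincaré inequalities and L²-convergence rates of Markov semigroups. *Journal of Functional Analysis*, *185*, 564–603.

Saksman, E., & Vihola, M. (2010). On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Annals of Applied Probability*, *20*, 2178–2203.

Vihola, M. (2011). Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electronic Journal of Probability*, *16*, 45–75.
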